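# A Short Proof of Posterior Consistency for the Spectral Density of a Gaussian Time Series With Known Variance

Claude

*Autonomous unpublished manuscript*

This article gives an elementary proof of the theorem of Choudhuri, Ghosal, and Roy that a Bernstein polynomial prior, updated with the Whittle likelihood, is $L_1$-consistent for the spectral density. The time series is stationary and Gaussian, with known variance and a positive continuous spectral density. The priors on the polynomial order and on the weights have full support, and the order has all exponential moments. These conditions follow from those of the original theorem. The proof rests on one deterministic inequality for the Whittle likelihood and three moment estimates for the periodogram. It needs no contiguity theorem, tests, sieves, or covering numbers.

KEY WORDS: Bernstein polynomial; Periodogram; Posterior consistency; Spectral density; Total variation; Whittle likelihood.

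## 1. INTRODUCTION

Inference about the dependence in a stationary time series is often carried out in the frequency domain. Let $\{X_t\}$ be a real stationary series with mean 0 and spectral density $f_0^*$, so that its autocovariances are $\gamma(r)=\int_{-\pi}^{\pi}e^{ir\lambda}f_0^*(\lambda)\,d\lambda$. Being even, $f_0^*$ is determined by $f_0(\omega)=f_0^*(\pi\omega)$, $0\le\omega\le1$. Given $X_1,\dots,X_n$, put $\nu=\lfloor (n-1)/2\rfloor$ and $\omega_l=2l/n$, and form the periodogram ordinates

$$U_l=\frac1{2\pi n}\Bigl|\sum_{t=1}^nX_te^{-it\pi\omega_l}\Bigr|^2,\qquad l=1,\dots,\nu. \tag{1}$$

The Whittle (1957) likelihood of a candidate $f$ is $e^{-\nu W_n(f)}$, where

$$W_n(f)=\frac1\nu\sum_{l=1}^{\nu}\psi\bigl(U_l,f(\omega_l)\bigr),\qquad \psi(u,x)=\log x+\frac ux. \tag{2}$$

A prior $\Pi$ on $f$ then yields the pseudoposterior

$$\hat\Pi_n(A)=\frac{\int_Ae^{-\nu W_n(f)}\,d\Pi(f)}{\int e^{-\nu W_n(f)}\,d\Pi(f)}. \tag{3}$$

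Choudhuri, Ghosal, and Roy (2004a) built $\Pi$ from the random Bernstein polynomials of Petrone (1999). They proved that (3) is $L_1$-consistent for a short-memory Gaussian series with known variance and positive spectral density. Their proof first replaces the $U_l$'s by independent exponential variables, using a contiguity theorem from a separate article (Choudhuri, Ghosal, and Roy 2004b). It then applies an extension of the theorem of Schwartz (1965) to triangular arrays. The tests required by that extension come from a sieve, a count of polynomial roots, large-deviation bounds, and a covering argument.

Contiguity also underlies the convergence rates of Ghosal and van der Vaart (2007), the consistency theorem of Kirch, Edwards, Meier, and Meyer (2019) for a corrected likelihood, and the multivariate results of Meier, Kirch, and Meyer (2020). The last of these replaces the known variance by a known upper bound on the spectral density.

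The closest work in strategy is that of Tang, Kirch, Lee, and Meyer (2021). Adapting a theorem of Shalizi (2009), they avoided contiguity through a uniform law of large numbers for the log-likelihood, and obtained sup-norm consistency for a large class of non-Gaussian series. However, they restricted the prior to a compact set of functions with a fixed Lipschitz bound and a fixed positive lower bound. Their result therefore does not include the original theorem, in which the prior charges functions that are arbitrarily steep and come arbitrarily close to 0.

The goal of this article is a short direct proof of the original theorem, with no such restriction. Bounding the likelihood uniformly outside a neighborhood of the truth is an idea that goes back to Wald (1949) and, for posteriors, to Berk (1966). What makes it work here is that only a lower bound on $W_n(f)$ is needed. Although $\psi(u,x)$ is singular at $x=0$, its derivative satisfies the one-sided bound

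$$\frac{\partial\psi}{\partial x}(u,x)=\frac{x-u}{x^2}\le\frac1{x+u},\qquad u,x>0. \tag{4}$$

Hence $f$ can be raised to a step function bounded away from 0 with a controlled increase in $W_n$. For a step function, $W_n$ depends on the data only through block averages of the periodogram.

Section 2 describes the prior, Section 3 states the theorem, and Section 4 comments on its scope. Appendix A proves the likelihood inequality and deduces a general consistency result. Appendix B verifies the conditions of that result.

## 2. BERNSTEIN POLYNOMIAL PRIOR

### 2.1 Preliminaries: Beta Mixtures and Their Variation

Norms and integrals of functions of $\omega$ are taken over $[0,1]$, and $x_+=\max(x,0)$. Let $\mathcal F$ be the set of functions in $C^1[0,1]$ that are positive on $(0,1)$, with its Borel $\sigma$-field. Write $V(f)=\int|f'|$ for the total variation of $f$.

The beta density

$$\beta_{j,k}(\omega)=k\binom{k-1}{j-1}\omega^{j-1}(1-\omega)^{k-j},\qquad 1\le j\le k,$$

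is unimodal. It is $k$ times a binomial probability, so its values lie in $[0,k]$. Thus $V(\beta_{j,k})\le2k$. For $\tau>0$ and a probability vector $(w_1,\dots,w_k)$, the mixture

$$f=\tau\sum_{j=1}^kw_j\beta_{j,k} \tag{5}$$

therefore belongs to $\mathcal F$ and satisfies

$$\int f=\tau,\qquad V(f)\le2\tau k. \tag{6}$$

### 2.2 Description of the Prior

The prior of Choudhuri et al. (2004a) is the law of (5) under the following specification:

- The order $k$ has probability mass function $\rho$.
- The weights are $w_j=G((j-1)/k,\,j/k]$, where $G$ is a Dirichlet process with base measure $MG_0$. Here $M>0$ and $G_0$ is a probability measure on $[0,1]$ with Lebesgue density $g_0$.
- The quantities $k$, $G$, and $\tau$ are independent.

Given $k$, the weights thus have the Dirichlet distribution with parameters $MG_0((j-1)/k,\,j/k]$, $j=1,\dots,k$. No other property of the Dirichlet process is used.

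## 3. POSTERIOR CONSISTENCY

The following conditions are imposed.

- Assumptions on the time series:

  (M1) The series is Gaussian and $f_0$ is continuous on $[0,1]$.

  (M2) $f_0(\omega)>0$ for every $\omega\in[0,1]$.

- Assumptions on the prior:

  (P1) $\rho(k)>0$ for every $k\ge1$, and $\sum_k\rho(k)e^{tk}<\infty$ for every $t>0$.

  (P2) $G_0$ gives positive mass to every subinterval of $[0,1]$ of positive length.

  (P3) $\tau$ is fixed at its true value $\tau_0=\int f_0=\gamma(0)/(2\pi)$.

Throughout, $P$ and $E$ refer to the true law of the data.

**Theorem 1.** Under (M1), (M2), and (P1)–(P3), for every $\varepsilon>0$,

$$\hat\Pi_n\{f:\|f-f_0\|_1>\varepsilon\}\to0\quad\text{in }P\text{-probability}.$$

More precisely, the left side is at most $\exp\{-\nu\varepsilon^2/(32\|f_0\|_\infty^2)\}$ with probability tending to 1.

*Remark 1.* Convergence to 0 persists if (P3) is replaced by a sequence of priors on $\tau$ supported in $[\tau_0-e_n,\tau_0+e_n]$, where $e_n\to0$.

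These statements contain theorem 1 and remark 1 of Choudhuri et al. (2004a), whose $L_1$ distance on $[0,\pi]$ is $\pi$ times the one used here. Assumptions (M2) and (P3) are the same as theirs. In place of the continuity in (M1), they assumed summability of $r^\alpha\gamma(r)$ for some $\alpha>0$. Understood as absolute summability, this implies continuity, a consequence that they also recorded. Their condition $0<\rho(k)\le Ce^{-ck\log k}$ implies (P1), and their requirement that $g_0$ be bounded away from 0 implies (P2).

The proof bounds the numerator of (3) by an inequality valid for every $f\in\mathcal F$ (Lemma A.1). In the exponent, the only error that depends on $f$ is a constant multiple of $V(f)$, which can be integrated out by (6) and (P1). The denominator is bounded by restricting the integral to a uniform neighborhood of $f_0$.

Two steps follow Choudhuri et al. (2004a) and are proved again here. One is the positivity of the prior near $f_0$. The other is the use of (P3) to reduce the $L_1$ distance to $\int(f_0-f)_+$. Averaging neighboring ordinates is a classical device (Daniell 1946), as are step-function envelopes for functions of bounded variation. The covariance bounds in Section B.2 are also standard (see Brockwell and Davis 1991, chap. 4).

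## 4. CONCLUSIONS

Under the assumptions of Section 3, consistency can be proved directly under the law of the series, without approximating the joint distribution of the periodogram ordinates. Gaussianity serves only to bound a variance and a negative moment. The Bernstein form of the prior serves only to give approximation of $f_0$ and the relations (6). Theorem A.1 applies to any series and prior with the corresponding properties.

The assumption that the variance is known, or asymptotically known, has not been removed. Lemma A.1 penalizes $f$ for lying below $f_0$, and knowledge of $\int f_0$ is what turns this into a two-sided conclusion.

## APPENDIX A: A GENERAL CONSISTENCY THEOREM

In the following result the $U_l$'s need not be independent or exponentially distributed.

**Theorem A.1.** Let $f_0$ be positive and continuous on $[0,1]$, and put $b=\max f_0$. For each $n$, let $U_1,\dots,U_\nu$ be positive random variables. Let $\Pi$ be a prior on $\mathcal F$, and define $\hat\Pi_n$ by (2) and (3). Assume the following.

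(C1) *Moments of the ordinates.* For some constant $C_0$ not depending on $n$,

- (a) $\max_l|EU_l-f_0(\omega_l)|\to0$;
- (b) $\operatorname{var}(\sum_lc_lU_l)\le C_0\sum_lc_l^2$ for all real $c_1,\dots,c_\nu$;
- (c) $EU_l^{-1/2}\le C_0$ for all $l$.

(C2) *Properties of the prior.*

- (a) $\int f=\int f_0$ for $\Pi$-almost all $f$;
- (b) $\Pi\{\|f-f_0\|_\infty<\eta\}>0$ for all $\eta>0$;
- (c) $\int e^{tV(f)}\,d\Pi(f)<\infty$ for all $t>0$.

Then, for every $\varepsilon>0$ and with $\kappa=\varepsilon^2/(32b^2)$,

$$P\bigl(\hat\Pi_n\{\|f-f_0\|_1>\varepsilon\}>e^{-\kappa\nu}\bigr)\to0.$$

The ratio (3) is well defined, because $\psi(u,x)\ge1+\log u$ makes its positive integrand bounded in $f$.

Fix an integer $m\ge1$ and a number $\delta\in(0,b]$, and let $\nu\ge m$. Divide $(0,1]$ into the cells $((l-1)/\nu,\,l/\nu]$. The $l$th cell contains $\omega_l$, because $2\nu<n\le2\nu+2$. Group consecutive cells into blocks, each containing between $m$ and $2m$ cells. Let $\hat f$ be the step function whose value on a block is the average of the $U_l$'s belonging to that block. Put

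$$W_0=\int\psi(f_0,f_0)=1+\int\log f_0,\qquad Z_n=\frac\delta b+\frac{\sqrt\delta}{\nu}\sum_{l=1}^\nu U_l^{-1/2}+\frac{\|\hat f-f_0\|_1}{\delta}.$$

**Lemma A.1.** For any positive numbers $U_1,\dots,U_\nu$ and every $f\in\mathcal F$,

$$W_n(f)\ge W_0+\frac1{2b^2}\int(f_0-f)_+^2-Z_n-\frac{4m}{\delta\nu}V(f). \tag{A.1}$$

*Proof.* Let $\overline f$ and $\underline f$ be the step functions equal on each block to the supremum and the infimum of $f$ there, and put $h=\overline f+\delta$. Blocks have length at most $2m/\nu$, so

$$D:=\int(\overline f-\underline f)=\frac1\nu\sum_l(\overline f-\underline f)(\omega_l)\le\frac{2m}{\nu}V(f).$$

First compare $f$ with $h$. By (4), for $u,x>0$ and $d\ge0$,

$$\psi(u,x+\delta+d)-\psi(u,x)\le\int_0^{\delta+d}\frac{ds}{s+u}\le\int_0^\delta\frac{ds}{2\sqrt{su}}+\frac d\delta=\sqrt{\frac\delta u}+\frac d\delta .$$

Take $u=U_l$, $x=f(\omega_l)$, and $d=\overline f(\omega_l)-f(\omega_l)$. Averaging over $l$ gives

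$$W_n(f)\ge W_n(h)-\frac{\sqrt\delta}{\nu}\sum_lU_l^{-1/2}-\frac D\delta. \tag{A.2}$$

Next, $h$ is constant on blocks, $h\ge\delta$, and $\psi$ is affine in its first argument. Hence

$$W_n(h)=\int\psi(\hat f,h)\ge\int\psi(f_0,h)-\frac{\|\hat f-f_0\|_1}{\delta}. \tag{A.3}$$

Finally, for $0<u\le b$ and $x>0$,

$$\psi(u,x)-\psi(u,u)=\int_u^x\frac{s-u}{s^2}\,ds\ge\frac{(u-x)_+^2}{2b^2}.$$

The right side is Lipschitz in $x\ge0$ with constant $1/b$, and $\|h-f\|_1\le\delta+D$. Therefore

$$\int\psi(f_0,h)\ge W_0+\frac1{2b^2}\int(f_0-f)_+^2-\frac{\delta+D}{b}. \tag{A.4}$$

Combine (A.2)–(A.4), and use $D/\delta+D/b\le2D/\delta\le4mV(f)/(\delta\nu)$. ∎

*Proof of Theorem A.1.* Let $A=\{f:\|f-f_0\|_1>\varepsilon\}$. By (C2)(a), for $\Pi$-almost every $f\in A$,

$$2\int(f_0-f)_+=\|f-f_0\|_1+\int(f_0-f)>\varepsilon. \tag{A.5}$$

By the Cauchy–Schwarz inequality, the quadratic term in (A.1) then exceeds $\varepsilon^2/(8b^2)=4\kappa$. Thus the numerator of (3) satisfies

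$$\int_Ae^{-\nu W_n}\,d\Pi\le Ke^{-\nu(W_0+4\kappa-Z_n)},\qquad K=\int e^{4mV(f)/\delta}\,d\Pi(f). \tag{A.6}$$

The constant $K$ does not depend on $n$ and is finite by (C2)(c).

For the denominator, choose $\eta>0$ with $\eta+e^\eta-1<\kappa$, and let $N=\{f:e^{-\eta}f_0\le f\le e^\eta f_0\}$. Because $\min f_0>0$, (C2)(b) gives $\Pi(N)>0$. For all $f\in N$,

$$W_n(f)\le T_n:=\frac1\nu\sum_l\Bigl\{\log f_0(\omega_l)+\eta+\frac{e^\eta U_l}{f_0(\omega_l)}\Bigr\}.$$

So the denominator is at least $\Pi(N)e^{-\nu T_n}$. By (C1)(a) and (b), $ET_n\to W_0+\eta+e^\eta-1$ and $\operatorname{var}T_n\to0$. Hence $P(T_n\le W_0+\kappa)\to1$.

If $T_n\le W_0+\kappa$ and $Z_n\le\kappa$, then the two bounds give $\hat\Pi_n(A)\le Ke^{-2\kappa\nu}/\Pi(N)$, which is less than $e^{-\kappa\nu}$ for large $n$. By Markov's inequality,

$$\limsup_nP\bigl(\hat\Pi_n(A)>e^{-\kappa\nu}\bigr)\le\frac1\kappa\limsup_nEZ_n. \tag{A.7}$$

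By (C1)(b), $\operatorname{var}\hat f(\omega)\le C_0/m$ for every $\omega$. By (C1)(a) and the uniform continuity of $f_0$, $E\hat f\to f_0$ uniformly on $(0,1]$. Together with (C1)(c), this yields

$$\limsup_nEZ_n\le\frac\delta b+C_0\sqrt\delta+\frac1\delta\sqrt{\frac{C_0}m}.$$

The left side of (A.7) involves neither $m$ nor $\delta$. Letting $m\to\infty$ and then $\delta\to0$ shows that it is 0. ∎

*Remark A.1.* The prior may depend on $n$. Suppose that $|\int f-\int f_0|\le e_n\to0$ almost surely under the $n$th prior, that the probabilities in (C2)(b) have positive lower limits, and that the integrals in (C2)(c) have finite upper limits. For large $n$, (A.5) then holds with $\varepsilon/2$ on the right, $K$ is bounded, and $\Pi(N)$ is bounded away from 0. The same proof gives the conclusion with $\kappa/4$ in place of $\kappa$.

## APPENDIX B: PROOF OF THEOREM 1

It remains to check (C1) and (C2). Put $a=\min f_0$ and $b=\max f_0$, so that $0<a\le b<\infty$.

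### B.1 Properties of the Prior

Conditions (C2)(a) and (c) follow from (6), (P3), and (P1).

For (C2)(b), recall Bernstein's approximation theorem: for continuous $f_0$, the polynomials

$$B_k=\frac1k\sum_{j=1}^kf_0\Bigl(\frac{j-1}{k-1}\Bigr)\beta_{j,k},\qquad k\ge2,$$

converge uniformly to $f_0$. So do the rescaled polynomials $\tau_0B_k/\int B_k$, which have the form (5) with $\tau=\tau_0$. For some $k$, therefore, the weight vectors for which $\|f-f_0\|_\infty<\eta$ form a nonempty relatively open subset of the simplex. By (P2), all of the Dirichlet parameters are positive, so this subset has positive probability given $k$. Because $\rho(k)>0$, (C2)(b) follows.

For the priors in Remark 1, write $f=\tau q$, where the law of $(k,q)$ does not depend on $n$. For large $n$ we have $\tau\le2\tau_0$, and so

$$V(f)\le4\tau_0k,\qquad \|f-f_0\|_\infty\le2\|\tau_0q-f_0\|_\infty+be_n/\tau_0 .$$

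With (P1) and the positivity just proved, these bounds give the conditions of Remark A.1.

### B.2 Moments of the Periodogram

Expanding (1) gives

$$EU_l=\frac1{2\pi}\sum_{|r|<n}\Bigl(1-\frac{|r|}n\Bigr)\gamma(r)e^{-ir\pi\omega_l},$$

which is the $n$th Cesàro mean of the Fourier series of $f_0^*$ at $\pi\omega_l$. Fejér's theorem states that these means converge uniformly for every continuous periodic function. This proves (C1)(a).

Write $U_l=\xi_l^2+\zeta_l^2$, where

$$(\xi_l,\zeta_l)=(2\pi n)^{-1/2}\sum_{t=1}^nX_t\bigl(\cos(t\pi\omega_l),\,\sin(t\pi\omega_l)\bigr).$$

Let $S$ be the covariance matrix of the centered Gaussian vector $Y=(\xi_1,\zeta_1,\dots,\xi_\nu,\zeta_\nu)^T$. The $2\nu$ cosine and sine vectors are orthogonal in $\mathbb R^n$, each with squared length $n/2$. For a unit vector $z$, we thus have $z^TY=\sum_tv_tX_t$ with $\sum_tv_t^2=1/(4\pi)$. By Parseval's identity,

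$$z^TSz=\int_{-\pi}^{\pi}\Bigl|\sum_tv_te^{it\lambda}\Bigr|^2f_0^*(\lambda)\,d\lambda\in\Bigl[\frac a2,\frac b2\Bigr]. \tag{B.1}$$

Let $Q=\operatorname{diag}(c_1,c_1,\dots,c_\nu,c_\nu)$, and let $\|\cdot\|_F$ denote the Frobenius norm. The variance formula for a Gaussian quadratic form and the upper bound in (B.1) give

$$\operatorname{var}\Bigl(\sum_lc_lU_l\Bigr)=\operatorname{var}(Y^TQY)=2\|S^{1/2}QS^{1/2}\|_F^2\le2\Bigl(\frac b2\Bigr)^2\|Q\|_F^2=b^2\sum_lc_l^2 .$$

By the lower bound in (B.1), the covariance matrix of $(\xi_l,\zeta_l)$ has determinant at least $a^2/4$. This pair therefore has a density on $\mathbb R^2$ bounded by $1/(\pi a)$. In particular, $U_l>0$ almost surely, and

$$EU_l^{-1/2}\le1+\frac1{\pi a}\int_{y\in\mathbb R^2,\ |y|\le1}\frac{dy}{|y|}=1+\frac2a .$$

Thus (C1)(b) and (c) hold with $C_0=\max(b^2,\,1+2/a)$. Theorem 1 now follows from Theorem A.1, and Remark 1 follows from Remark A.1. ∎

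## REFERENCES

Berk, R. H. (1966), "Limiting Behavior of Posterior Distributions When the Model Is Incorrect," *The Annals of Mathematical Statistics*, 37, 51–58.

Brockwell, P. J., and Davis, R. A. (1991), *Time Series: Theory and Methods* (2nd ed.), New York: Springer-Verlag.

Choudhuri, N., Ghosal, S., and Roy, A. (2004a), "Bayesian Estimation of the Spectral Density of a Time Series," *Journal of the American Statistical Association*, 99, 1050–1059.

——— (2004b), "Contiguity of the Whittle Measure for a Gaussian Time Series," *Biometrika*, 91, 211–218.

Daniell, P. J. (1946), Discussion of "Symposium on Autocorrelation in Time Series," *Supplement to the Journal of the Royal Statistical Society*, 8, 88–90.

Ghosal, S., and van der Vaart, A. W. (2007), "Convergence Rates of Posterior Distributions for Noniid Observations," *The Annals of Statistics*, 35, 192–223.

Kirch, C., Edwards, M. C., Meier, A., and Meyer, R. (2019), "Beyond Whittle: Nonparametric Correction of a Parametric Likelihood With a Focus on Bayesian Time Series Analysis," *Bayesian Analysis*, 14, 1037–1073.

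Meier, A., Kirch, C., and Meyer, R. (2020), "Bayesian Nonparametric Analysis of Multivariate Time Series: A Matrix Gamma Process Approach," *Journal of Multivariate Analysis*, 175, 104560.

Petrone, S. (1999), "Random Bernstein Polynomials," *Scandinavian Journal of Statistics*, 26, 373–393.

Schwartz, L. (1965), "On Bayes Procedures," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 4, 10–26.

Shalizi, C. R. (2009), "Dynamics of Bayesian Updating With Dependent Data and Misspecified Models," *Electronic Journal of Statistics*, 3, 1039–1074.

Tang, Y., Kirch, C., Lee, J. E., and Meyer, R. (2021), "Posterior Consistency for the Spectral Density of Non-Gaussian Stationary Time Series," arXiv:2103.01357.

Wald, A. (1949), "Note on the Consistency of the Maximum Likelihood Estimate," *The Annals of Mathematical Statistics*, 20, 595–601.

Whittle, P. (1957), "Curve and Periodogram Smoothing," *Journal of the Royal Statistical Society*, Ser. B, 19, 38–63.
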